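\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\df}{\textit}
\newcommand{\MyTheta}{\mathrm{\Theta}}
\newcommand{\MyGamma}{\mathrm{\Gamma}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{B_l}
\newcommand{\no}{\overline}

\begin{document}

\title{Checking Tests for Almost Read-Once Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\authorrunning{\quad}
\titlerunning{\quad}

\maketitle

\begin{abstract}
A checking test for a Boolean function $f$ in a given class is a set of inputs
on which no other member of the class agrees with $f$. Throughout, $f$ is
required to depend on all its $n$ variables. Chistikov proved that for
read-once formulae with gates of arity at most $l$, tests of length $O(n^l)$
always exist. We determine the price of relaxing the read-once condition.
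If all gates of arity at most $l$ are allowed and at most $m$ leaves carry
repeated variables, then the worst-case test length is
$\MyTheta(n^{m(l-1)+1})$ for all fixed $l \ge 2$ and $m \ge 1$. In particular,
reading one variable twice raises the exponent from $l$ to $2l-1$.
For formulae of size at most $n+k$, $k \ge 1$, we find the exact test length
of disjunction and place the worst-case exponent between $(k+1)l-k$ and
$(k+1)l-1$. For fixed $l$, the worst-case length is polynomial iff $k$ is
bounded, and subexponential iff $k = o(n)$.

\keywords{read-once Boolean function, repeated variable, checking test,
teaching dimension, formula size, lower bound}
\end{abstract}

\section{Introduction}
\label{s:intro}

Let $\mathcal{C}$ be a class of Boolean functions of $x_1, \ldots, x_n$.
A set $M$ of input vectors is a \df{checking test} for $f \in \mathcal{C}$
iff every other function in $\mathcal{C}$ differs from $f$ somewhere on $M$.
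The \df{length} of the test is $|M|$. As is customary, the \df{target} $f$
must depend on all $n$ variables, while no such condition is imposed on the
\df{alternatives}, i.\,e., on the other members of $\mathcal{C}$.

Let $\bl$, $l \ge 2$, consist of all Boolean functions of at most $l$
variables. Chistikov~\cite{dch} proved that in the class of read-once
functions over $\bl$ every target has a test of length $O(n^l)$. The exponent
cannot be lowered~\cite{aav07}, but one can still try to weaken the
hypothesis that no variable is read twice. This paper determines how far the
theorem extends in that direction.

Call a leaf of a formula \df{repeated} if its variable also labels another
leaf. Consider the functions expressed by formulae over $\bl$ with at most $m$
repeated leaves, and let $T_l(n,m)$ be the least number $t$ such that every
target in this class has a test of length at most $t$. The read-once case is
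$m = 1$. We show that, for $d = m(l-1)+1 \le n$,
\begin{equation*}
    \sum_{i=0}^{d} \binom{n}{i} \;\le\; T_l(n,m) \;\le\; 2^{14ld} \binom{n}{d},
\end{equation*}
and so $T_l(n,m) = \MyTheta(n^{m(l-1)+1})$ for fixed $l$ and $m$. The lower
bound already holds for a read-once target, the disjunction, and for
alternatives that repeat only one variable.

Distance from read-once formulae can also be measured by size. Define
$S_l(n,k)$ in the same way for formulae over $\bl$ with at most $n+k$
occurrences of variables. For fixed $l \ge 2$ and $k \ge 1$ we obtain
\begin{equation*}
    \sum_{i=0}^{(k+1)l-k} \binom{n}{i} \;\le\; S_l(n,k) \;=\; O\bigl(n^{(k+1)l-1}\bigr),
\end{equation*}
where the sum is exactly the length of the shortest test for the disjunction.
The two exponents coincide for $k=1$; for larger $k$ a gap of $k-1$ remains.
Our bounds are explicit enough to let $m$ and $k$ grow with $n$. For fixed
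$l$, the worst-case length is polynomial precisely when the parameter is
bounded, and is $2^{o(n)}$ precisely when the parameter is $o(n)$.

The hard alternatives are easy to describe, and most of the work goes into
showing that nothing harder exists. It is tempting to substitute constants for
the repeated variables and apply the read-once theorem to each projection.
This fails, because projections may have irrelevant variables. For example,
setting $x_1 = 1$ makes the disjunction constant, and only the whole truth
table separates a constant from all read-once functions. Thus even a
polynomial bound for $m=2$ needs an argument. Our main technical step shows
that a short test prevents every such projection of an alternative from
depending on a variable that the projection of the target ignores.

\section{Background and Related Work}

Checking tests for read-once functions were introduced by
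Voronenko~\cite{aav02}, who obtained a quadratic bound for $B_2$.
In~\cite{aav07} he proposed the relevance hypercube method for $\bl$, proved
it correct for $l = 3, 4$, and showed that disjunction requires
$\MyTheta(n^l)$ vectors; see~\cite{aav08} for disjunction in other bases.
Chistikov~\cite{dch} proved the method correct for every $l$. His theorem is
the closest predecessor of ours, and it is used in our proof. Later results,
such as the linear bound of Voronenko and Kaftan~\cite{vk} for certain unate
gates, concern other bases and retain the read-once condition. We are not
aware of earlier polynomial upper bounds for formulae with a bounded number of
repeated leaves.

In learning theory, checking tests are known as teaching sets or teaching
sequences~\cite{gk}. Inputs that witness the relevance of a variable, called
justifying assignments, are a basic tool for learning read-once formulae with
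queries, as in the work of Bshouty, Hancock and Hellerstein~\cite{bhh}. We
borrow from that area the standard device of combining such inputs along
disjoint subformulae.

Testing against alternatives slightly larger than the target is a classic
topic for finite automata, where Vasilevskii~\cite{vas} showed that the cost
is exponential in the number of extra states. For circuits, Back de Luca and
Fountoulakis~\cite{bf} recently derived exponential lower bounds by spending
extra gates on a trigger that changes the output on selected inputs. Our
alternatives are of a similar nature, and they directly extend those used for
disjunction in~\cite{aav07,aav08}. To show that they are the worst ones for
this target, we need a lower bound on the formula size over $\bl$ of the
function expressing that all inputs are equal. For $l=2$ that bound follows
from a theorem of Schnorr~\cite{schnorr}.

\section{Basic Definitions}
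\label{s:def}

A function $g$ is \df{sensitive} to a variable $w$ at a vector $\beta$ if
flipping $w$ in $\beta$ changes the value of $g$. If this happens at some
vector, then $w$ is \df{relevant} to $g$, and $g$ \df{depends} on $w$. For a
partial assignment $p$ of constants to variables, $g_p$ denotes the resulting
\df{projection}. A projection \df{onto} a set of variables $\bw$ is obtained
by fixing all variables outside $\bw$. A \df{hypercube} is the set of all
vectors extending a partial assignment. The unassigned variables are \df{free}
in the hypercube, and their number is its \df{dimension}.

A \df{formula} over $\bl$ is a rooted tree whose leaves are labeled with
variables or constants and whose internal nodes, the \df{gates}, are labeled
with functions from $\bl$. Its \df{size} is the number of leaves labeled with
variables. A variable is \df{repeated} if it labels at least two leaves, and
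then these leaves are called repeated too. The \df{excess} of a formula is its
size minus the number of distinct variables in it. A formula with $r$ repeated
variables and excess $k$ has $r \le k$ and exactly $r+k$ repeated leaves.
Substituting constants for variables does not increase the excess.

A node is \df{beneath} $v$ if it belongs to the subtree rooted at $v$.
Variables that occur once are identified with their leaves. A gate is
\df{sensitive to a child} at $\beta$ if, with the other children keeping their
values at $\beta$, flipping this input flips the output. Thus a formula is
sensitive at $\beta$ to a variable $w$ that occurs once iff every gate on the
path from $w$ to the root is sensitive at $\beta$ to its child on this path.

Let a formula express $g$. Suppose that a partial assignment $a$ fixes all
repeated variables, and possibly some others, and that $g_a$ is not constant.
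A node is \df{live} (for $a$) if some variable relevant to $g_a$ is beneath
it, and \df{dead} otherwise.

\begin{proposition}
\label{p:live}
    Let $v$ be a live node.
    \begin{enumerate}
    \item[\textup{(a)}] The function computed at $v$ under $a$ depends
        exactly on the live leaves beneath~$v$.
    \item[\textup{(b)}] If $v$ is a gate and its dead children are given
        their values at any vector extending $a$, then its label becomes a
        function depending on all live children.
    \end{enumerate}
\end{proposition}

\begin{proof}
No repeated variable survives the substitution $a$. Since $v$ is live, the
remaining variables outside its subtree can be fixed so that the output equals
the value of $v$ or its negation. Hence a variable beneath $v$ is relevant to
$g_a$ iff it is relevant to the function at $v$, which is~(a). It follows that
fixing the variables beneath the dead children does not alter this function.
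It still depends on a leaf beneath each live child, which gives~(b).
\qed
\end{proof}

\section{The Lower Bound}
\label{s:lower}

In this section we describe all checking tests for the disjunction. Let
$E(z_1, \ldots, z_j)$ equal $1$ iff $z_1 = \ldots = z_j$. We first bound the
number of variables whose equality can be verified with a given excess.

\begin{lemma}
\label{l:eq}
    If $E(z_1, \ldots, z_j)$ is expressed by a formula over $\bl$ of excess
    at most $k$, then $j \le (k+1)(l-1)+1$.
\end{lemma}

\begin{proof}
We use induction on $k$. Let $F$ be such a formula in the variables
$z_1, \ldots, z_j$, and let $r$ of them be repeated. We may assume that
$j > l$, so all variables occur in $F$.

If $r=0$, then some subformula contains at least two variables but not all of
them. Setting its variables to zeros, to ones, and to a mixed tuple yields
three different projections of $E$, although the subformula has only two
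values. Hence $r \ge 1$, and the case $k=0$ is settled. If all variables are
repeated, then $j = r \le k$. So assume that some variable occurs once.

For $i \in \{0,1\}$, let $a_i$ assign $i$ to all repeated variables. Under
$a_i$ the formula is true iff all remaining variables equal $i$. Therefore,
for both $a_0$ and $a_1$, the live nodes are those with a non-repeated
variable beneath them. Under $a_i$, a live gate $v$ applies to its live
children a function $h_{v,i}$ that depends on all of them. Call a dead child
of a live gate \df{changing} if its values under $a_0$ and $a_1$ differ. Let
$c_v$ be the number of changing children of $v$, and let $V$ be the set of
live gates with $c_v \ge 1$. We claim that
\begin{equation}
\label{e:count}
    j \le r + \sum_{v \in V} (l - c_v).
\end{equation}

Take a non-repeated variable $y$, and let $v$ be the lowest gate above it that
belongs to $V$ or has at least two live children. Such a gate exists, since
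otherwise $a_0$ and $a_1$ would give the same projection. The child of $v$
containing $y$ contains no other live leaf, and it computes the same literal
of $y$ under $a_0$ and $a_1$. Suppose that $v \notin V$. Then
$h = h_{v,0} = h_{v,1}$ has at least two arguments, and it receives different
tuples $\tau_0$ and $\tau_1$ at the all-zero and the all-one vectors. Under
$a_i$ the live children of $v$ can be given arbitrary values independently,
and $F$ has only one satisfying vector. So $h$ takes the value $h(\tau_i)$
only at $\tau_i$. This cannot hold for both $i$, because $h$ has at least four
input tuples. Hence $v \in V$. Distinct variables $y$ thus give distinct live
children of gates in $V$, which proves~\eqref{e:count}.

Every changing child contains a repeated leaf, and there are at most $2k$ such
leaves. If $c_v \ge 2$ for all $v \in V$, then $|V| \le k$,
and~\eqref{e:count} gives $j \le k + k(l-2)$, as required.

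Now let $t \ge 1$ gates have $c_v = 1$. Build a formula $F'$ over $\bl$ as the
conjunction of the following conditions:
\begin{enumerate}
\item for each non-changing dead child of a live gate, the condition that it
    takes the value it has under $a_0$ and $a_1$;
\item for each $v$ with $c_v \ge 2$, one gate that reads the changing children
    of $v$ and $l - c_v$ fresh variables, and is true iff, for some $i$, these
    children have their values under $a_i$ and these variables all equal $i$.
\end{enumerate}
Suppose that $F'$ is true, and let $b$ be the assignment to the repeated
variables of $F$. Under $b$, every live gate $v$ of $F$ applies $h_{v,0}$ or
$h_{v,1}$; if $c_v = 1$, this holds for either value of the changing child.
These functions depend on all their arguments, so $F$ is not constant under
$b$. Hence $b = a_i$ for some $i$, and then all fresh variables equal $i$.
Conversely, both constant vectors satisfy $F'$. Thus $F'$ expresses $E$ on
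\begin{equation*}
    j' = r + \sum_{v \colon c_v \ge 2} (l - c_v)
\end{equation*}
variables, and $j \le j' + t(l-1)$ by~\eqref{e:count}.

If $j' = 1$, then $r = 1$ and $t \le k+1$, which gives the bound. Otherwise
all $j'$ variables occur in $F'$. Each repeated leaf of $F$ is used at most
once in $F'$, and at least $t$ of them are not used, so $F'$ has excess at
most $k-t$. By induction $j' \le (k-t+1)(l-1)+1$, and the bound follows.
\qed
\end{proof}

\noindent
The \df{weight} of a vector is the number of ones in it.

\begin{theorem}
\label{t:or}
    Let $l \ge 2$, $m \ge 1$ and $d = m(l-1)+1$. Consider either the formulae
    over $\bl$ with at most $m$ repeated leaves, or those of size at most
    $n+m-1$. In both classes, a set is a checking test for
    $x_1 \lor \ldots \lor x_n$ iff it contains all vectors of weight at
    most~$d$.
\end{theorem}

\begin{proof}
The first class is contained in the second, so we prove necessity for the
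first and sufficiency for the second.

Only the zero vector separates the target from the constant $1$. Let $\alpha$
have weight $j$, where $1 \le j \le d$, and assume by symmetry that its ones
come first. Split $x_2, \ldots, x_j$ into $q \le m$ blocks
$\bu^1, \ldots, \bu^q$ of at most $l-1$ variables each, and put
\begin{equation*}
    g = \neg E(x_1, \bu^1) \lor \ldots \lor \neg E(x_1, \bu^q)
        \lor x_{j+1} \lor \ldots \lor x_n.
\end{equation*}
This formula has at most $m$ repeated leaves, and it vanishes exactly at the
zero vector and at $\alpha$. So every test contains $\alpha$.

Conversely, let a formula of size at most $n+m-1$ agree with the disjunction
on all vectors of weight at most $d$. It depends on all $n$ variables, so its
excess is at most $m-1$. If it differs from the disjunction, take a vector
$\alpha$ of least weight $j > d$ where this happens. Substitute zeros for the
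variables that are zero in $\alpha$ and negate the output. The result
expresses $E$ on $j$ variables with excess at most $m-1$, contrary to
Lemma~\ref{l:eq}.
\qed
\end{proof}

\section{Complete Hypercubes}
\label{s:cubes}

We now turn to arbitrary targets. A \df{relevance hypercube} of $f$ for a set
of variables $\bw$ is a hypercube whose free variables are exactly $\bw$ and
on which $f$ depends on all of them. The only outside result we use is the
following one, due to Voronenko~\cite{aav02} for $l=2$ and proved by
Chistikov~\cite{dch} for all $l \ge 3$.

\begin{proposition}
\label{p:ro}
    Let $f$ and $g$ be read-once functions over $\bl$ of the same $n \ge l$
    variables, all relevant to $f$. Suppose that for every $l$-element set
    $\bw$ for which $f$ has a relevance hypercube, $g$ agrees with $f$ on at
    least one such hypercube. Then $g = f$.
\end{proposition}

\noindent
Our tests are built from larger hypercubes. Call a hypercube $H$
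\df{complete} for $f$ and $\bw$ if all variables of $\bw$ are free in $H$, and
every projection of $f$ onto $\bw$ can be obtained by fixing the other
variables as in some vector of $H$.

Two properties follow directly from the definition. First, $H$ is then
complete for every subset of $\bw$. Second, if $p$ assigns constants to a set
$\bu \subseteq \bw$, then imposing $p$ on $H$ gives a complete hypercube for
$f_p$ and $\bw \setminus \bu$. The next lemma provides complete hypercubes
whose dimension does not depend on $n$.

\begin{lemma}
\label{l:cube}
    Let $f$ depend on all its variables and be expressed by a formula over
    $\bl$ with at most $m$ repeated leaves. Let $\bw$ be the union of the set
    of repeated variables and a set of $d \ge 1$ variables. Then there is a
    complete hypercube for $f$ and $\bw$ of dimension at most $7l(m+d)$.
\end{lemma}

\begin{proof}
Mark the $q \le m+d$ leaves labeled with variables of $\bw$, and let $U$ be
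the union of the paths from them to the root. Consider a subtree that lies
outside $U$ and is attached to a gate of $U$. None of its variables is
repeated. If it computes a constant, fix all of them. Otherwise fix all but
one so that it computes a literal. No projection onto $\bw$ is lost, and each
gate of $U$ is left with at most $l-1$ such \df{side variables}.

At most $q-1$ gates have two or more children in $U$. Leave their side
variables free. The other gates of $U$ form at most $2q-1$ maximal paths,
which we call \df{chains}. Once its side variables are given values, a gate of
a chain applies a unary function to its child in $U$. This function is a
constant or a bijection (the identity or the negation), and the whole chain
applies the composition of these functions. It suffices to fix most side
variables of each chain while keeping all its possible compositions.

Call a gate of a chain \df{flexible} if it can apply both bijections. Select
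the topmost flexible gate of the chain, if there is one. For each constant
that the chain can compute, choose one setting that computes it, and select
the topmost gate that applies a constant in this setting. At every unselected
gate, fix the side variables, making the gate apply a bijection if it can.

Take a composition that was possible originally, together with a setting that
produces it; for a constant, take the setting chosen above. In the constant
case, the topmost constant gate is selected, so it can act as before, and only
the gates above it matter. In the other case all gates matter. Each gate that
matters applied a bijection and can still do so. If none of them is flexible,
these bijections are the same as before. Otherwise the topmost flexible gate
is among them, and it can correct the parity of the number of negations.
Hence the composition is still possible.

At most three gates are selected in each chain, so the number of free
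variables is at most $q + (l-1)\bigl(q-1+3(2q-1)\bigr) \le 7lq$.
\qed
\end{proof}

\section{Assumptions and Notation}
\label{s:setup}

This section fixes the setting for Sections~\ref{s:obs} and~\ref{s:lemmas}.
Let $l \ge 2$, $k \ge 1$ and
\begin{equation*}
    s = (k+1)(l-1).
\end{equation*}
Let $f$ and $g$ be functions of the same variables, which are divided into
\df{control} variables $\br$ and \df{ordinary} variables. We assume the
following.
\begin{description}
\item[\textup{(A1)}] The function $g$ is expressed by a formula $G$ over $\bl$
    of excess at most $k$, in which no ordinary variable is repeated.
\item[\textup{(A2)}] Every ordinary variable relevant to $g$ is relevant
    to $f$.
\item[\textup{(A3)}] For every set $\bw$ of at most $s$ ordinary variables,
    $f$ and $g$ agree on some hypercube $H(\bw)$ that is complete for $f$ and
    $\br \cup \bw$.
\end{description}
Call an assignment $p$ to some of the control variables \df{safe} if every
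ordinary variable relevant to $g_p$ is relevant to $f_p$. Assumption~(A2) says
that the empty assignment is safe. Our aim is to prove that all assignments to
the whole of $\br$ are safe.

The remaining notation refers to a fixed assignment $a$ to $\br$ such that
$g_a$ is not constant. It divides the nodes of $G$ into live and dead ones. A
live node is \df{mixed} if a control variable occurs beneath it, and
\df{plain} otherwise. All mixed nodes are gates. A mixed gate without mixed
children is \df{terminal}, so there is a terminal gate beneath every mixed
one.

For a live gate $v$, let $\br_v$ be the set of control variables occurring
beneath its dead children. Call $v$ \df{controlled} if $\br_v$ is non-empty.
Terminal gates are controlled, and controlled gates are mixed.

Each leaf labeled with a control variable lies beneath a dead child of exactly
one live gate. Define a bipartite multigraph $\MyGamma$ whose vertices are the
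controlled gates and the control variables occurring in $G$. Every such leaf
contributes one edge, which joins its variable to this gate.

\section{Some Observations}
\label{s:obs}

We collect three simple facts. The first is the only way in which~(A3) enters
the proofs of Lemmas~\ref{l:term} and~\ref{l:nonterm} below.

\begin{proposition}
\label{p:sens}
    Let $\bw$ be a set of at most $s$ ordinary variables, $w \in \bw$, and
    let $p$ be an assignment to some control variables.
    \begin{enumerate}
    \item[\textup{(a)}] The variable $w$ is relevant to $f_p$ iff $g$ is
        sensitive to $w$ at some vector of $H(\bw)$ extending $p$.
    \item[\textup{(b)}] If $w$ is relevant to $g$, then $g$ is sensitive to
        $w$ at some vector of $H(\bw)$. In this case every plain node with $w$
        beneath it depends on $w$ on $H(\bw)$, whatever the values of the
        control variables.
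    \end{enumerate}
\end{proposition}

\begin{proof}
By completeness, (a) holds with $f$ in place of $g$. The two functions agree
on $H(\bw)$, where $w$ is free, so (a) follows. For~(b), use~(A2) and
apply~(a) to the empty assignment. The value of a plain node does not involve
control variables.
\qed
\end{proof}

\noindent
For a connected component $C$ of $\MyGamma$, let $t_C$ be its number of gates,
and let $k_C$ be its number of edges minus its number of variables.

\begin{proposition}
\label{p:count}
    The numbers $k_C$ are non-negative and their sum is at most $k$.
    Moreover, $t_C \le k_C + 1$, with equality iff $C$ is a tree.
\end{proposition}

\begin{proof}
The degree of a variable is the number of its occurrences in $G$. So
$k_C \ge 0$, and the sum of all $k_C$ is the excess of $G$. In a connected
multigraph the number of vertices exceeds the number of edges by at most one,
and by exactly one only for a tree.
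\qed
\end{proof}

\begin{proposition}
\label{p:tree}
    Suppose that a component $C$ is a tree, and that an assignment $b_v$ to
    $\br_v$ is given for each of its gates $v$. Then there is an assignment to
    the variables of $C$ that agrees on each $\br_v$ with $a$ or with $b_v$,
    and agrees with $b_v$ for at least one $v$.
\end{proposition}

\begin{proof}
Let $\bz_v \subseteq \br_v$ be the set on which $b_v$ and $a$ differ. Delete
all edges $zv$ with $z \notin \bz_v$. The tree falls into pieces, and there is
one more piece than there are deleted edges. Hence in some piece $P$ no
variable has lost an edge. This piece contains all neighbours of its
variables, so it contains a gate. Starting from $a$, flip the variables of
$P$. For a gate $v$ in $P$, the flipped part of $\br_v$ is exactly $\bz_v$.
For any other gate it is empty.
\qed
\end{proof}

\section{Auxiliary Lemmas}
\label{s:lemmas}

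There are two cases, according to whether $\MyGamma$ has a component all of
whose gates are terminal. If it has, the variables of that component can be
fixed safely. If it has not, terminal gates are scarce, and one hypercube can
serve the whole formula.

\begin{lemma}
\label{l:term}
    Suppose that all gates of a component $C$ are terminal. Then the
    restriction $p$ of $a$ to the variables of $C$ is safe.
\end{lemma}

\begin{proof}
Let $v_1, \ldots, v_t$ be the gates of $C$, where $t \le k+1$. Since they are
terminal, their subtrees are disjoint, and all control variables in these
subtrees belong to $C$. Conversely, the variables of $C$ occur only in these
subtrees. In particular, each $v_j$ computes the same function under $p$ as
under $a$. Let $z$ be an ordinary variable relevant to $g_p$.

First suppose that $z$ is beneath some $v_i$. The function at $v_i$ under $p$
must depend on $z$, so $z$ is live by Proposition~\ref{p:live}(a). Form $\bw$
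by choosing one live leaf beneath each live child of each $v_j$, with $z$
among the chosen leaves. Every $v_j$ has a dead child, so
$|\bw| \le t(l-1) \le s$. By Propositions~\ref{p:live}(b) and~\ref{p:sens}(b),
on the vectors of $H(\bw)$ extending $p$, the function at $v_j$ depends on all
chosen leaves beneath it.

Take $\beta \in H(\bw)$ at which $g$ is sensitive to $z$, and impose $p$ on
it. Staying in $H(\bw)$, change the ordinary variables beneath
$v_1, \ldots, v_t$ so that the function at $v_i$ is sensitive to $z$ and every
other $v_j$ regains its value at $\beta$. The gates on the path from $v_i$ to
the root then receive the same inputs from outside this path as at $\beta$. So
$g$ is sensitive to $z$ at the new vector, and $z$ is relevant to $f_p$ by
Proposition~\ref{p:sens}(a).

Now suppose that $z$ is beneath none of the $v_j$. Choose a live leaf $w_j$
beneath each $v_j$. These leaves are relevant to $g_p$, and hence to $f_p$ by
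the case just treated. If $t+1 \le s$, put $\bw = \{z, w_1, \ldots, w_t\}$. By
Proposition~\ref{p:sens}(a), each $v_j$ takes both values on the vectors of
$H(\bw)$ extending $p$. Take a vector of $H(\bw)$ at which $g$ is sensitive to
$z$, impose $p$, and restore the values of all $v_j$ as before. This shows
that $z$ is relevant to $f_p$.

It remains to consider $t+1 > s$. As $t \le k+1 \le s$, this forces $l=2$ and
$t = k+1$. Then $k_C = k$, so all repeated variables belong to $C$. On the
path from $z$ to the root, let $u$ be the highest node with no $v_j$ beneath
it. Its parent $v$ has exactly one other child $u'$, and some $v_j$ is beneath
$u'$. Put $\bw = \{z, w_j\}$; note that $s \ge 2$. By
Proposition~\ref{p:sens}, there are $\beta, \gamma \in H(\bw)$ such that $g$
is sensitive to $z$ at $\beta$ and to $w_j$ at $\gamma$, and $\gamma$ extends
$p$.

The variables beneath $u$ occur nowhere else and are not assigned by $p$. Copy
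their values from $\beta$ into $\gamma$. Then flip $w_j$, if necessary, so
that $u'$ has its value at $\beta$. At the resulting vector of $H(\bw)$, the
function at $v$ is sensitive to $z$, as it is at $\beta$, and the gates above
$v$ pass this change to the root, as they do at $\gamma$. Hence $z$ is
relevant to $f_p$ in this case too.
\qed
\end{proof}

\begin{lemma}
\label{l:nonterm}
    Suppose that every component of $\MyGamma$ contains a non-terminal gate.
    Let $x$ be a control variable and $p$ the restriction of $a$ to $x$. Then
    every variable $y$ relevant to $g_a$ is relevant to $f_p$.
\end{lemma}

\begin{proof}
We shall find a set $\bw$ containing $y$ and an assignment $a'$ to $\br$
extending $p$, such that $g$ is sensitive to $y$ at a vector of $H(\bw)$
extending $a'$. By Proposition~\ref{p:sens}(a), this is enough.

Each component $C$ has at most $t_C - 1 \le k_C$ terminal gates, so there are
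at most $k$ of them in total. Let $\bw_0$ consist of $y$ and one live leaf
beneath each terminal gate; then $|\bw_0| \le k+1$. Call a gate \df{active} if
it is mixed or has $y$ beneath it. For each active gate $v$, choose a leaf
$w_v \in \bw_0$ beneath it, taking $w_v = y$ whenever possible. Let $v'$ be
the child of $v$ that has $w_v$ beneath it. By~(A2), we can also choose an
assignment $b_v$ to $\br$ such that $w_v$ is relevant to $f_{b_v}$.

Next we define $a'$. On each component that is a tree and does not contain
$x$, use the assignment given by Proposition~\ref{p:tree} for the restrictions
of the $b_v$ to $\br_v$. On all other control variables, including $x$, keep
$a$. Call an active gate $v$ \df{familiar} if $a'$ agrees with $b_v$ on
$\br_v$, and \df{foreign} otherwise. A foreign gate is controlled, and $a'$
agrees with $a$ on its set $\br_v$. By Propositions~\ref{p:count}
and~\ref{p:tree}, a component $C$ not containing $x$ has at most $k_C$ foreign
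gates. The component of $x$, if there is one, has at most $k_C+1$. So at most
$k+1$ gates are foreign.

To obtain $\bw$ from $\bw_0$, add for every foreign gate $v$ one live leaf
beneath each live child other than $v'$. Such a gate has a dead child, so it
contributes at most $l-2$ leaves, and
\begin{equation*}
    |\bw| \le (k+1) + (k+1)(l-2) = s.
\end{equation*}
Let $H'$ be the set of vectors of $H(\bw)$ extending $a'$. No free variable of
$H'$ is repeated, so disjoint subtrees can be set independently within $H'$.

We claim that for every active gate $v$, the children other than $v'$ can be
set within $H'$ so that $v$ is sensitive to $v'$, and that $v$ takes both
values on $H'$. We argue from the leaves upwards. The mixed children of $v$
take both values by induction. The plain children with a leaf of $\bw$ beneath
them do so by Proposition~\ref{p:sens}(b). The child $v'$ is of one of these
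two kinds, so the second part of the claim follows from the first.

If $v$ is foreign, then all its live children take both values on $H'$. Since
$a'$ agrees with $a$ on $\br_v$, the values of its dead children at any vector
of $H'$ also occur at a vector extending $a$. The claim follows from
Proposition~\ref{p:live}(b).

If $v$ is familiar, use Proposition~\ref{p:sens}(a) to find
$\beta \in H(\bw)$ extending $b_v$ at which $g$ is sensitive to $w_v$. At this
vector $v$ is sensitive to $v'$. Give the ordinary variables beneath the dead
and the plain children of $v$ their values in $\beta$. All control variables
beneath these children belong to $\br_v$, where $a'$ agrees with $b_v$. So
these children take the same values as at $\beta$. The mixed children can be
given their values at $\beta$ as well, and the claim is proved.

Finally, apply the claim to all gates on the path from $y$ to the root. For
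each of them $v'$ lies on this path, so the required settings concern disjoint
subtrees and can be combined. At the resulting vector of $H'$ the function $g$
is sensitive to $y$.
\qed
\end{proof}

\begin{lemma}
\label{l:safe}
    Under assumptions \textup{(A1)--(A3)}, every assignment to the whole of
    $\br$ is safe.
\end{lemma}

\begin{proof}
We use induction on $|\br|$, with $k$ and $l$ fixed. For empty $\br$ the
statement is~(A2). Suppose that a non-empty assignment $p$ is safe. Then $f_p$
and $g_p$ satisfy (A1)--(A3) with fewer control variables: the excess does not
grow, (A2) is the safety of $p$, and completeness is preserved by imposing
$p$. By induction, every extension of $p$ to $\br$ is safe.

It therefore suffices to take one control variable $x$ and show that both
assignments to $x$ are safe. Let $p$ be one of them, and let an ordinary
variable $y$ be relevant to $g_p$. Extend $p$ to an assignment $a$ to $\br$
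such that $y$ is relevant to $g_a$, and construct $\MyGamma$ for this $a$.

If all gates of some component are terminal, then by Lemma~\ref{l:term} the
assignment $a$ extends a non-empty safe assignment. So $a$ is safe, and $y$ is
relevant to $f_a$ and hence to $f_p$. Otherwise $y$ is relevant to $f_p$ by
Lemma~\ref{l:nonterm}.
\qed
\end{proof}

\section{Main Theorem}
\label{s:th}

\begin{theorem}
\label{t:main}
    Let $l \ge 2$ and $1 \le d \le n$. Suppose that $f$ depends on all its
    $n$ variables and is expressed by a formula over $\bl$ with at most $m$
    repeated leaves. Then there is a set $M$ of at most
    $2^{7l(m+d)} \binom{n}{d}$ vectors such that, for every function $g$
    agreeing with $f$ on $M$:
    \begin{enumerate}
    \item[\textup{(a)}] $g$ depends on all $n$ variables;
    \item[\textup{(b)}] if $g$ is expressed by a formula over $\bl$ with $r$
        repeated variables and excess at most $k$, where $k \ge 1$ and
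        $r + (k+1)(l-1) \le d$, then $g = f$.
    \end{enumerate}
\end{theorem}

\begin{proof}
Let $\br_f$ be the set of repeated variables of the formula for $f$. For each
set $\bu$ of $d$ variables, take the complete hypercube for $f$ and
$\br_f \cup \bu$ given by Lemma~\ref{l:cube}. Let $M$ be the union of these
hypercubes. Each variable belongs to some $\bu$, and $f$ depends on it on the
corresponding hypercube. This proves~(a).

For~(b), let $\br_g$ be the set of repeated variables of the formula for $g$,
and take $\br = \br_f \cup \br_g$ as the control variables. Assumptions~(A1)
and~(A2) are clear. If $|\bw| \le s = (k+1)(l-1)$, then $\br_g \cup \bw$ is
contained in some set of $d$ variables, so (A3) holds too.

Fix any assignment $a$ to $\br$, and let $\bz$ be the set of variables
relevant to $f_a$. Both $f_a$ and $g_a$ are read-once over $\bl$, and by
Lemma~\ref{l:safe} both are functions of $\bz$ alone. Note that
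$s \ge 2(l-1) \ge l$. If $|\bz| \le l$, then agreement on $H(\bz)$ gives
$g_a = f_a$. Otherwise, let $\bw \subseteq \bz$ be an $l$-element set for
which $f_a$ has a relevance hypercube. By completeness, the vectors of
$H(\bw)$ extending $a$ contain such a hypercube, and $g_a$ agrees with $f_a$
on it. Proposition~\ref{p:ro}, applied to these functions of $\bz$, gives
$g_a = f_a$. Since $a$ was arbitrary, $g = f$.
\qed
\end{proof}

\begin{corollary}
\label{c:leaves}
    If $l \ge 2$, $m \ge 1$ and $d = m(l-1)+1 \le n$, then
    \begin{equation*}
        \sum_{i=0}^{d} \binom{n}{i} \le T_l(n,m) \le 2^{14ld} \binom{n}{d}.
    \end{equation*}
    In particular, $T_l(n,m) = \MyTheta(n^{m(l-1)+1})$ for fixed $l$ and $m$.
\end{corollary}

\begin{proof}
The lower bound is given by Theorem~\ref{t:or}. For $m=1$ the upper bound
follows from Proposition~\ref{p:ro}. For $m \ge 2$ take the set $M$ of
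Theorem~\ref{t:main}, which has the required size because $m \le d$. A
read-once alternative satisfies the condition in~(b) with $r=0$ and $k=1$. If
the formula of an alternative has $r \ge 1$ repeated variables and excess
exactly $k$, then $k \ge 1$, $r+k \le m$, and
\begin{equation*}
    r + (k+1)(l-1) \le 1 + (r-1)(l-1) + (k+1)(l-1) \le 1 + m(l-1) = d.
\end{equation*}
So $M$ is a checking test.
\qed
\end{proof}

\begin{corollary}
\label{c:size}
    If $l \ge 2$, $k \ge 1$ and $d = (k+1)l-1 \le n$, then
    \begin{equation*}
        \sum_{i=0}^{(k+1)l-k} \binom{n}{i} \le S_l(n,k) \le 2^{14ld} \binom{n}{d}.
    \end{equation*}
    In particular, $S_l(n,1) = \MyTheta(n^{2l-1})$ for fixed $l$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{t:or} with $m = k+1$. A formula of size at
most $n+k$ that depends on all $n$ variables has excess at most $k$. It
therefore has at most $k$ repeated variables and at most $2k \le d$ repeated
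leaves. This applies to the target and, by Theorem~\ref{t:main}(a), to every
alternative agreeing with it on $M$. Since $k + (k+1)(l-1) = d$,
Theorem~\ref{t:main}(b) shows that $M$ is a checking test.
\qed
\end{proof}

\begin{corollary}
\label{c:growth}
    Fix $l \ge 2$ and let $m = m(n) \ge 1$. Then $T_l(n,m)$ is bounded by a
    polynomial in $n$ iff $m = O(1)$, and $T_l(n,m) = 2^{o(n)}$ iff
    $m = o(n)$. The same holds for $S_l(n,k)$ with $k$ in place of $m$.
\end{corollary}

\begin{proof}
The upper bound $2^{14ld} \binom{n}{d}$ is polynomial for bounded $d$ and is
$2^{o(n)}$ for $d = o(n)$. The lower bound $\sum_{i \le d} \binom{n}{i}$ of
Theorem~\ref{t:or} holds for all $n$. It has no polynomial bound when $d$ is
unbounded, and it is at least $2^{\min(d,n)}$.
\qed
\end{proof}

\section{Discussion}
\label{s:conc}

The thresholds of Corollary~\ref{c:growth} are not specific to $\bl$. Let $B$
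be any finite basis containing conjunction, disjunction and negation. Our
upper bounds apply to $B$, since $B \subseteq \bl$ for some $l$. For the lower
bound, note that
\begin{equation*}
    \neg E(x_1, \ldots, x_j) =
    (x_1 \lor \ldots \lor x_j) \land (\no x_1 \lor \ldots \lor \no x_j).
\end{equation*}
This formula has $2j$ repeated leaves and excess $j$. As in
Theorem~\ref{t:or}, a test for the disjunction must contain all vectors of
weight $j \ge 1$ whenever $2j \le m$ or, in the size measure, $j \le k$. So
over every such basis, polynomial tests survive any bounded amount of
repetition, and no more than that.

We leave open the exact exponent of $S_l(n,k)$ for $k \ge 2$. The gap comes
from the term $r$ in Theorem~\ref{t:main}: our test tries all possible
positions of the repeated variables of an alternative, whereas the lower bound
uses just one such variable. Lemma~\ref{l:eq} shows that spreading the excess
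over several variables does not make the disjunction harder to test. If it
never helps, then $S_l(n,k) = \MyTheta(n^{(k+1)l-k})$. Any larger lower bound
would require both a different target and alternatives with at least two
repeated variables.

\begin{thebibliography}{10}

\bibitem{bf}
Back de Luca, A., Fountoulakis, K.: Certification from examples is hard for
circuits and transformers under minimal overparametrization.
arXiv:2605.22964 (2026)

\bibitem{bhh}
Bshouty, N.\,H., Hancock, T.\,R., Hellerstein, L.: Learning Boolean read-once
formulas over generalized bases. Journal of Computer and System Sciences
50(3), 521--542 (1995)

\bibitem{dch}
Chistikov, D.\,V.: Checking tests for read-once functions over arbitrary
bases. In: Computer Science -- Theory and Applications (CSR 2012). Springer
(2012). arXiv:1203.0631

\bibitem{gk}
Goldman, S.\,A., Kearns, M.\,J.: On the complexity of teaching. Journal of
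Computer and System Sciences 50(1), 20--31 (1995)

\bibitem{schnorr}
Schnorr, C.\,P.: The combinational complexity of equivalence. Theoretical
Computer Science 1(4), 289--295 (1976)

\bibitem{vas}
Vasilevskii, M.\,P.: Failure diagnosis of automata. Cybernetics 9(4),
653--665 (1973)

\bibitem{aav02}
Voronenko, A.\,A.: On checking tests for read-once functions. In:
Matematicheskie Voprosy Kibernetiki, vol.~11, pp.~163--176. Fizmatlit, Moscow
(2002) (in Russian)

\bibitem{aav07}
Voronenko, A.\,A.: Recognizing the nonrepeating property in an arbitrary
basis. Computational Mathematics and Modeling 18(1), 55--65 (2007)

\bibitem{aav08}
Voronenko, A.\,A.: Testing disjunction as a read-once function in an arbitrary
unrepeated basis. Moscow University Computational Mathematics and Cybernetics
32(4), 239--240 (2008)

\bibitem{vk}
Voronenko, A.\,A., Kaftan, D.\,V.: Testing read-once functions in the
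elementary basis augmented with all weakly read-multiple unate functions.
Intelligent Systems. Theory and Applications 25(3), 75--82 (2021)

\end{thebibliography}

\end{document}
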